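# The Observation Cost of Cooperation in Multi Agent Multi Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a group of Upper Confidence Bound (UCB) agents must observe one another in order to share the cost of exploration. Rewards are Gaussian, and an observation reveals only the current choice and reward of one agent. Over $T$ steps, random communication graphs need $T^{1-o(1)}$ observations. If agents use their past data to choose whom to observe, $\Theta(\log T)$ observations are needed when rewards are common to all agents, but any private noise raises this to $T^{1/2+o(1)}$. If agents also pool independent simultaneous rewards from the same option, the exponent tends to $1/3$ as the group grows. Below these exponents, no horizon free policy changes the leading term of any agent's regret. For a known horizon, an explicit trade-off between regret and observations is obtained.

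## I. Introduction

In a multi armed bandit problem an agent repeatedly chooses among options whose mean rewards are unknown. Its regret is the expected reward lost to suboptimal choices. Lai and Robbins [1] showed that logarithmic growth of the regret is unavoidable, and UCB rules achieve this order [2]. When $n$ agents face the same options, each can add the rewards it sees others obtain to its own estimates. This has been studied on fixed graphs [3] and on random graphs [4]. Ideally the whole group incurs the regret of one agent.

Pankayaraj and Maithripala [5] let each UCB agent select its neighbors from its past observations, favoring those it expects to explore. They proved a logarithmic regret bound in which the benefit of communication appears as an unevaluated factor. Their simulations show an advantage over Erdős–Rényi (ER) graphs. Their policy makes a fixed number of observations at every step, although only $O(\log T)$ steps contain an exploration. This paper asks how far the number of observations can be reduced.

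If an exploring agent can announce its reward, $O(\log T)$ messages suffice [6], and richer messages reduce the cost to a constant [7]. These results do not apply here, because an observer must decide to look before it knows whether there is anything to see. The closest work is by Madhushani and Leonard [8], whose agents observe only while they are themselves exploring. That rule has logarithmic regret and makes $O(\log T)$ observations. Jung, Kannan and Lutz [9] showed that an agent with access to the history of a UCB learner can have bounded regret. We know of no earlier lower bound on the number of observations that UCB agents need.

We show that with private noise every logarithmic observation policy, including that of [8], has the same leading regret as no communication. We also identify the number of observations that brings the regret of the group down to that of one agent.

| Choice of neighbors | Rewards | Estimator | Observations |
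|---|---|---|---|
| independent of the data | any correlation | that of [5] | $T^{1-o(1)}$ |
| adaptive | common, as in [5] | that of [5] | $\Theta(\log T)$ |
| adaptive | any private noise | that of [5] | $T^{1/2+o(1)}$ |
| adaptive | independent | that of [8] | exponent $\to 1/3$ as $n\to\infty$ |

The exponent $1/2$ arises because the noise in an agent's estimate of the best option spreads its next exploration over about $\sqrt t$ steps. With the estimator of [8], an agent can use $b$ observations to move its own next exploration by about $\sqrt b$ steps. We show that it can steer this time into a sparse set agreed in advance, so that the others need only about $\sqrt{t/b}$ observations to find it. The two costs balance at $b=t^{1/3}$.

Several ingredients come from earlier work. Leaders and followers appear in [3], and the estimate of another agent's index is from [5]. Lemma 1 extends the known asymptotics of a single UCB agent; see Boone [10], who also studies its runs of exploration. The near equality of two indices at a switching time is used for reward estimation in [11]. Our steering rule adapts the multiscale fast and slow control of Gurel-Gurevich, Peres and Zeitouni [12]. They target one point with polynomially small probability, whereas we need to hit a sparse set with probability close to one. A continuous counterpart is the singular transition law of Fabes and Kenig [13].

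Section II defines the problem. Section III gives the lower bounds and Section IV the policies that match them. Section V compares adaptive and random communication. All proofs are in the appendix.

## II. The Decentralized Bandit Problem with Costly Observations

There are $n\ge2$ agents and $K\ge2$ options. Both numbers stay fixed as $T\to\infty$.

**Assumption 1.** The reward of option $i$ for agent $j$ at step $t$ is
$$X_{ij}^t=\mu_i+\sqrt\rho\,\xi_i^t+\sqrt{1-\rho}\,\xi_{ij}^t,$$
where $\rho\in[0,1]$ and all the $\xi$ are independent standard Gaussian variables. There is a unique optimal option $*$, so that $\Delta_i=\mu_*-\mu_i>0$ for $i\ne*$.

The case $\rho=1$ is the common reward model of [5]. The case $\rho=0$ is the independent reward model.

At step $t$, agent $j$ chooses an option $\varphi_j^t$ and a set of neighbors $\mathcal N_j^t\ni j$. It then learns the current choice and reward of each neighbor. A *communication policy* determines $\mathcal N_j^t$ from what $j$ has seen before step $t$ and from a shared random seed that is independent of the rewards. The policy is *oblivious* if it uses only the seed. ER graphs with time varying edge probabilities are oblivious. The number of observations is
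$$L(T)=\sum_{t\le T}\sum_j\left(|\mathcal N_j^t|-1\right).$$

We consider two estimators.

- The *single count* estimator records one reward for each option seen at a step. This is the agent's own reward if it chose that option, and otherwise that of the lowest numbered neighbor who did. It discards redundancies, as in [5].
- The *pooled* estimator records every reward seen, as in [8]. It is considered only for $\rho=0$.

Let $N_{ij}(t)$ and $\widehat X_{ij}^t$ be the number and the mean of the rewards of option $i$ recorded by $j$ up to step $t$.

**Definition 1.** Fix $\alpha>4$ and weights $w_j\ge1$. Each agent first tries every option once. It then chooses $\varphi_j^{t+1}$ to maximize
$$Q_{ij}^t=\widehat X_{ij}^t+\sqrt{\frac{\alpha w_j\log t}{N_{ij}(t)}}\tag{1}$$
over $i$, breaking ties in a fixed order.

The weights allow agents to explore at different rates, as in [5]. Let $M_{ij}(T)$ count the steps up to $T$ at which $j$ chooses $i$. The *self regret* of $j$ is $R_j^s(T)=\sum_{i\ne*}\Delta_i\,\mathbb E M_{ij}(T)$, and we write $R^s=\sum_jR_j^s$. The *communication regret* $R^c(T)$ is defined in the same way from the steps at which $j$ sees option $i$ without choosing it. Put
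$$c_i=\frac{\alpha}{\Delta_i^2},\qquad R_0(T)=\sum_{i\ne*}\Delta_ic_i\log T.$$
This is the leading regret of an isolated agent of weight one.

A *design* consists of fixed weights and a communication policy for each horizon. For $0<\beta\le1$ let
$$F_n(\beta)=\inf\ \limsup_{T\to\infty}\frac{R^s(T)}{R_0(T)},$$
where the infimum is over designs with $\mathbb EL(T)\le T^\beta$ for all large $T$. The value $n$ means that communication gives no benefit. The value $1$ means that the group explores no more than one agent.

**Remark 1.** The lower bounds hold even if the communication policy knows the means, and the constructions do not use the means. The lower bounds are specific to the rule (1). They do not cover agents that explore on a public timetable or copy the choices of others.

## III. Lower Bounds for UCB Based Policies

We treat three settings, indexed by a number $d$.

- $d=1$: oblivious policies, single count estimator, any $\rho$.
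- $d=2$: arbitrary policies, single count estimator, $\rho<1$.
- $d=3$: arbitrary policies, pooled estimator.

Constants $c,C>0$ may depend on the model and the weights, but not on time or on the policy. The notation $\tilde O$ hides a fixed power of the logarithm of time.

**Lemma 1.** For every $\epsilon>0$ there is a time $t_\epsilon$ with the following property. Under any communication policy and either estimator, with probability at least $1-\epsilon$, for all $t\ge t_\epsilon$, all $j$ and all $i\ne*$,
$$N_{ij}(t)\ge(1-\epsilon)w_jc_i\log t,\tag{2}$$
$$\varphi_j^t=i\ \Longrightarrow\ N_{ij}(t)\le(1+\epsilon)w_jc_i\log t.\tag{3}$$

We say that an agent *explores* when it chooses a suboptimal option. By Lemma 1, an agent can reduce its leading regret only by seeing others explore. Call a step a *contact* if some agent observes another who is exploring. For $d=2,3$, a step at which two agents explore is also called a contact.

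**Lemma 2.** In setting $d$, for all large $t$ and all $b\ge1$,
$$\mathbb P\big(\text{a contact occurs in }(t,2t]\text{ and }L(2t)\le b\big)\le\frac{C}{\log^3t}+\tilde O\left(\sqrt{b^d/t}\right).$$

This gives the following result for policies that do not depend on the horizon.

**Theorem 1.** In setting $d$, suppose that $\mathbb EL(t)=O(t^\beta)$ for some $\beta<1/d$. Then $R^c(T)$ is bounded, and every agent has
$$R_j^s(T)=(w_j+o(1))R_0(T),$$
as it would without communication.

The rule of [8] uses the pooled estimator and the index (1), and [8, Theorem 3] shows that it has $\mathbb EL(t)=O(\log t)$.

**Corollary 1.** Under Assumption 1 with $\rho=0$, the observation rule of [8] leaves the leading term of every agent's self regret unchanged, on every graph.

When the horizon is known, the budget can be spent early, while explorations are still easy to find. To state how much this can gain, define $G_n(\tau)=1$ for $\tau\ge1$ and
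$$G_n(\tau)=\begin{cases}n-\lfloor n^2/4\rfloor\,\tau,&0<\tau\le1/\lceil n/2\rceil,\\[2pt] 1/\tau,&1/\lceil n/2\rceil\le\tau\le1.\end{cases}$$

**Theorem 2.** In setting $d$, every design with $\mathbb EL(T)\le T^\beta$ for all large $T$ satisfies
$$\liminf_{T\to\infty}\frac{R^s(T)}{R_0(T)}\ge G_n(d\beta).$$

## IV. UCB Based Communication Policies

Divide the agents into $n_L$ *leaders* of total weight $a>1$ and $n-n_L$ *followers* of weight one. Fix a warm up time $t_0$, and let $o_j$ be the option that $j$ has chosen most often by then. As in [5], let $Q_{ijk}^t$ be the estimate that $j$ makes of $Q_{ik}^t$. It is computed from (1), with weight $w_k$, using the rewards that $j$ has seen $k$ obtain from option $i$.

**Definition 2 (threshold policy).** Leaders never observe. Followers observe all leaders up to step $2t_0$. Afterwards follower $j$ observes leader $k$ at step $t+1$ if and only if
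$$\max_{i\ne o_j}Q_{ijk}^t\ \ge\ \widehat X_{o_jj}^t-\sqrt{\frac{\alpha\log t}{N_{o_jj}(t)}}.\tag{4}$$

With the pooled estimator a leader can do more. While all agents choose the optimal option, it records $n$ rewards per step by observing everybody, and one by observing nobody. It therefore controls the variance of the increments of its own index.

**Lemma 3.** For every $\delta\in(0,1)$ there is $n_0(\delta)$ such that the following holds for $n\ge n_0(\delta)$ and all large integers $\ell$. There is a set $\mathcal S_\ell\subset\mathbb Z$ of period $2^\ell$, with at most $2^{\delta\ell}$ points per period, that has the property below.

Let $1\le\kappa\le\ell^2$, and let $(\Theta_t)_{t\ge\sigma}$ satisfy $4^\ell/2\le\Theta_\sigma-\sigma\le4^{\ell+1}$. Each increment of $\Theta$ is $\kappa$ times a sum of either one or $n$ fresh standard Gaussian variables, the number being chosen beforehand by a controller. Let $t_\pm$ be the first time that $\Theta_t-t\le\pm1$. Then some controller ensures, with probability at least $1-e^{-c\delta\ell}$, that
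$$t_-\le\sigma+4^{\ell+2}\qquad\text{and}\qquad[t_+,\,t_-+\ell^2]\cap\mathbb Z\subset\mathcal S_\ell.$$

In the next definition $\Theta_t$ is the leader's forecast of its next exploration time.

**Definition 3 (steering policy).** Agent 1 is the only leader. Put $\ell(t)=\lfloor\frac16\log_2t\rfloor$. Followers act as in Definition 2, except that after step $2t_0$ they observe at step $t+1$ only if, in addition, $t+1\in\mathcal S_{\ell(t)}\cup\mathcal S_{\ell(t)-1}$.

For $t\ge t_0$ and $i\ne o_1$, the leader computes
$$v_i(t)=\frac1{2t}\sqrt{\frac{\alpha a}{N_{i1}(t)\log t}},\qquad g_i(t)=\frac{Q_{o_11}^t-Q_{i1}^t}{v_i(t)}.$$
A *phase* starts at time $\sigma$ if none is running and $|g_i(\sigma)|\le\sigma^{1/3}$ for a pair $(i,N_{i1}(\sigma))$ that has not started a phase before. The leader sets $\ell=\ell(\sigma)$ and
$$\kappa=\frac1{v_i(\sigma)N_{o_11}(\sigma)},\qquad\Theta_t=\sigma+g_i(\sigma)+\kappa\sum\left(X-\widehat X_{o_11}^\sigma\right),$$
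where the sum is over the rewards $X$ of option $o_1$ that it records in $(\sigma,t]$. It runs the controller of Lemma 3 and observes everybody whenever the controller asks for $n$ variables. The phase ends when the leader leaves option $o_1$, or after $4^{\ell+2}$ steps. The leader makes no other observations.

We say that the followers *track* the leaders if every follower sees every exploration of every leader, and no leader sees another agent explore.

**Lemma 4.** Each of the following holds with probability tending to one as $t_0\to\infty$.

(a) Under the threshold policy, with either estimator, the followers track the leaders and $L(t)\le2n^2t_0+\sqrt t\log^3t$ for all $t$.

(b) Under the steering policy, with the pooled estimator and $n\ge n_0(\delta)$, the followers track the leader and $L(t)\le2n^2t_0+t^{1/3+\delta}$ for all $t$.

**Theorem 3.** (a) For the single count estimator and every $\rho<1$,
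$$F_n(\beta)=G_n(2\beta).$$
If only oblivious policies are allowed, the optimal value is $G_n(\beta)$.

(b) For the pooled estimator, $G_n(3\beta)\le F_n(\beta)\le G_n(2\beta)$, and
$$\lim_{n\to\infty}F_n(\beta)=\max\left\{1,\frac1{3\beta}\right\}.$$

**Remark 2.** The proof also gives horizon free policies whose regret ratio is arbitrarily close to one. They make $\tilde O(\sqrt t)$ observations, or $O(t^{1/3+\delta})$ in the pooled case with $n\ge n_0(\delta)$. Thus the exponent in Theorem 1 is sharp for $d=2$. For $d=3$ it is the best exponent valid for all $n$.

When rewards are common, a follower can reproduce the leader's calculations exactly.

**Theorem 4.** Let $\rho=1$ and $L_0(T)=(n-1)\sum_{i\ne*}c_i\log T$. For every $\epsilon>0$ there is a horizon free design with
$$R^s(T)\le(1+\epsilon+o(1))R_0(T),\qquad\mathbb EL(T)\le(1+\epsilon+o(1))L_0(T).$$
Every design that satisfies the first inequality has $\mathbb EL(T)\ge(1-C\epsilon-o(1))L_0(T)$.

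## V. Comparison of Adaptive and Random Communication

The table gives the optimal limiting value of $R^s/R_0$ from Theorem 3(a) for $n=20$, the group size simulated in [5].

| $\beta$ | 0.025 | 0.05 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| best oblivious design | 17.5 | 15 | 10 | 4 | 2 | 1 |
| best adaptive design | 15 | 10 | 5 | 2 | 1 | 1 |

With private noise, choosing neighbors from past data exactly halves the exponent of the budget needed for a given regret. With common rewards, Theorems 2 and 4 show that the saving is exponential.

The structure of the optimal design also depends on the budget. For a small budget, half of the agents lead. For a larger budget, one leader explores fast enough to supply all the samples that the others will need before observation stops.

## VI. Conclusion

The paper quantifies the advantage of observing the agents that are likely to explore. For the estimator of [5], full cooperation takes logarithmically many observations with common rewards, and about $\sqrt T$ with any private noise. For the pooled estimator the exponent lies between $1/3$ and $1/2$, and tends to $1/3$ as the group grows. Its value for a fixed group size remains open.

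## Appendix

### A. Lower Bounds

Let $Y_{ij}^1,Y_{ij}^2,\dots$ be the rewards of option $i$ recorded by $j$, continued by independent $N(\mu_i,1)$ variables if there are finitely many. Which rewards are recorded at a step is decided before they are drawn. Hence, for fixed $j$, these variables are independent and $Y_{ij}^m\sim N(\mu_i,1)$. For $i\ne*$ this remains true conditionally on the seed and on all the $X_{*k}^t$. Write $\bar Y_{ij}^m$ for the mean of the first $m$ of them, and put
$$q_{ij}^m(t)=\bar Y_{ij}^m+\sqrt{\alpha w_j\log t/m}.$$

Fix $\alpha_0\in(4,\alpha)$. Let $\mathcal G_t$ be the event that, for all $i,j$, all $m\le nt$ and all $s\le t$,
$$|\bar Y_{ij}^m-\mu_i|\le\sqrt{\alpha_0\log t/m},\qquad|X_{*j}^s-\mu_*|\le\sqrt{\alpha_0\log t}.$$
Then $\mathbb P(\mathcal G_t^c)\le Ct^{1-\alpha_0/2}$, which is summable. Hence $\mathcal G(u)=\bigcap_{t\ge u}\mathcal G_t$ fails with probability at most $Cu^{-c}$.

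On $\mathcal G_t$ we have $Q_{*j}^t\ge\mu_*$, so $\varphi_j^{t+1}=i\ne*$ forces $N_{ij}(t)\le4w_jc_i\log t$. The number of explorations in $(t',t]$ is therefore at most
$$C\log t+n\,\#\{s\in[t',t):\mathcal G_s\text{ fails}\}.\tag{5}$$
The second term has bounded mean. In particular, an event of probability $\epsilon$ contributes at most $C\epsilon\log T+C$ to the regret.

**Proof of Lemma 1.** Take a small $\zeta>0$. Choose $u$ so that, with probability at least $1-\epsilon$, the event $\mathcal G(u)$ holds and $|\bar Y_{ij}^m-\mu_i|\le\zeta$ for all $i,j$ and $m\ge u$. Call this event $\mathcal H$. On $\mathcal H$, for large $t$, there are at most $C\log t$ explorations up to time $t$. Thus
$$N_{*j}(t)\ge t/2,\qquad\mu_*\le Q_{*j}^t\le\mu_*+C\sqrt{\log t/t}.\tag{6}$$

For large $t$, some $s\in[t/2,t]$ has $\varphi_j^{s+1}=*$, and then $Q_{ij}^s\le\mu_*+o(1)$. On $\mathcal G_s$ we also have
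$$Q_{ij}^s\ge\mu_i+(\sqrt\alpha-\sqrt{\alpha_0})\sqrt{\log s/N_{ij}(s)}.$$
Together these force $N_{ij}(s)\ge u$ for large $t$. It follows that $\sqrt{\alpha w_j\log s/N_{ij}(s)}\le\Delta_i+\zeta+o(1)$, which gives (2) when $\zeta$ is small.

If $\varphi_j^t=i$, then $Q_{ij}^{t-1}\ge\mu_*$. Hence $\sqrt{\alpha w_j\log t/N_{ij}(t-1)}\ge\Delta_i-\zeta$. Since $N_{ij}(t)\le N_{ij}(t-1)+n$, this gives (3). ∎

**Proof of Lemma 2.** We may assume $b^d\le t$. Let $u=\lceil\log^At\rceil$, with $A\ge2$ so large that $\mathbb P(\mathcal G(u)^c)\le C\log^{-3}t$. On $\mathcal G(u)$ there are at most $J=2nu$ explorations up to time $2t$.

In the pooled case, consider the first $b$ rewards of option $*$ that a given agent records from others. By the Gaussian maximal inequality, their centered partial sums are at most $2\sqrt{b\log t}$ in absolute value, except with probability $2t^{-2}$. We work on all these events and on $\{L(2t)\le b\}$.

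*Step 1: reduction to a crossing of indices.* Put $h=\lfloor t/(8J)\rfloor$, and suppose that $(t,2t]$ contains a contact. There are at most $J$ contacts up to $2t$. Moving backwards from contact to contact, we find a contact $s\in(3t/4,2t]$ with no contact in $[s-2h,s)$.

At step $s$ some agent $k$ explores, while another agent $j$ observes $k$ or, if $d\ge2$, also explores. Let $x\ge s-J$ be the last step before $s$ at which $k$ chose $*$. Let $i=\varphi_k^{x+1}$ and $m=N_{ik}(x)\le J$. Step $x$ is not a contact, so $N_{ik}(x-1)=m$ as well. Therefore
$$q_{ik}^m(x-1)\le Q_{*k}^{x-1},\qquad q_{ik}^m(x)\ge Q_{*k}^x.\tag{7}$$

Both left sides equal $q_{ik}^m(s)+\tilde O(1/t)$. We compare the right sides with
$$Z_k(s)=\frac1{s-1}\sum_{r<s}X_{*k}^r+\sqrt{\frac{\alpha w_k\log s}{s}}.$$
Put $b'=b$ for the pooled estimator and $b'=1$ otherwise. At times $x-1$ and $x$, the number of rewards of option $*$ recorded by $k$ is $s+O(J+b')$. Their centered sum is $\tilde O(\sqrt t)$, and it differs from $\sum_{r<s}(X_{*k}^r-\mu_*)$ by $\tilde O(J+\sqrt{b'})$. Both right sides of (7) therefore equal
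$$Z_k(s)+\tilde O\left(b't^{-3/2}+\sqrt{b'}/t\right).$$
Since $b'\le t$, there is a deterministic $\eta=\tilde O(\sqrt{b'}/t)$ such that
$$|Z_k(s)-q_{ik}^m(s)|\le\eta.\tag{8}$$

*Step 2: the case $d=1$.* Condition on the seed and on all rewards of option $*$. This fixes $Z_k$ and the at most $b$ steps at which observations are made. The variable $q_{ik}^m(s)$ is still Gaussian, with variance at least $1/J$. A union bound over these steps and over $k,i,m$ bounds the probability of (8) by $\tilde O(b/t)$, which suffices.

*Step 3: the cases $d=2,3$.* Let $t'$ be the multiple of $h$ with $s\in(t'+h,t'+2h]$. Then $s$ is the first contact after $t'$. There are $O(J)$ possible triples $(t',j,k)$, so we fix one.

Realize the process after $t'$ as follows. Give each agent an independent list of $N(\mu_i,1)$ variables for each $i\ne*$. Before the first contact, at most one agent explores at each step, and it takes the next entry of its list. From that contact on, draw suboptimal rewards afresh according to Assumption 1. Whether a step is a contact is decided before its rewards are drawn, so this construction preserves the law of the process.

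Now run a fictitious copy of $j$ from its state at $t'$. Give it the lists and the optimal rewards of $j$, and answer each observation of an agent $k'$ at step $r$ by $(*,X_{*k'}^r)$. Let $\mathcal A$ consist of the first $b+J$ steps after $t'$ at which the copy observes $k$ or explores. The copy makes the same decisions as $j$ up to and including the first contact. Thus $s\in\mathcal A$.

The sample in (8) consists of the sample that $k$ held at $t'$, followed by an initial segment of its list of length at most $J$. This leaves at most $K(J+1)$ candidates for the function $q_{ik}^m$.

Condition on the seed, the past up to $t'$, the lists, and all noise of option $*$ except $(\xi_{*k}^r)_{r>t'}$. This fixes the candidates. For a fixed $s\in(t'+h,t'+2h]$, condition also on the history of the copy before $s$. This decides whether $s\in\mathcal A$.

The copy reads $\xi_{*k}^r$ only if it has decided beforehand to observe $k$ at step $r$. The unread variables thus remain independent and standard Gaussian. If $s\in\mathcal A$, at least $h-b-J\ge h/2$ of those with $t'<r<s$ are unread. So $Z_k(s)$ is conditionally Gaussian with standard deviation at least $c\sqrt{(1-\rho)h}/t$. It lies within $\eta$ of some candidate with probability $\tilde O(\sqrt{b'/t})$.

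Finally, $\sum_s\mathbb P(s\in\mathcal A)\le b+J$. The total probability is therefore $\tilde O(b\sqrt{b'/t})=\tilde O(\sqrt{b^d/t})$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $b=t^{\beta'}$, where $\max\{\beta,0\}<\beta'<1/d$. By Markov's inequality, $(t,2t]$ contains a contact with probability at most $C\log^{-3}t$. Every contact contains an exploration. Using (5) and summing over $t=2^r$, the expected total number of contacts is at most $C+C\sum_rr^{-2}<\infty$.

This bounds both $R^c(T)$ and $\mathbb E[N_{ij}(T)-M_{ij}(T)]$ for $i\ne*$. Lemma 1 and (5) now give $\mathbb EM_{ij}(T)=(w_jc_i+o(1))\log T$. ∎

**Proof of Theorem 2.** If $d\beta\ge1$, put $\tau=1$. Otherwise fix $\tau\in(d\beta,1)$ and apply Lemma 2, with $b=T^{\beta'}$ and $\beta<\beta'<\tau/d$, to $O(\log T)$ dyadic intervals. Here we let the policy make no observations after $T$. In both cases, with probability tending to one there is no contact in $(T^\tau,T]$. Work on this event and on $\mathcal H$.

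Fix $i\ne*$. Measure numbers of choices of $i$ in units of $c_i\log T$, and write $\lesssim$ for inequality up to an additive $C\epsilon+o(1)$.

Let $t_j$ be the last step up to $T^\tau$ at which $j$ chooses $i$, and let $s_j=\log t_j/\log T$. Order the agents so that $t_1\ge\dots\ge t_n$, and set $t_{n+1}=s_{n+1}=0$. Put $\lambda_m=s_m-s_{m+1}$, so that $\sum_m\lambda_m\le\tau$. Let $e_m$ be the number of choices of $i$ by all agents in $(t_{m+1},t_m]$.

Only agents $1,\dots,m$ contribute to $e_m$, and no agent records more rewards than the group has produced. Hence (2) and (3) give
$$e_m\lesssim\lambda_m\sum_{j\le m}w_j,\qquad\sum_{r\ge m}\lambda_r\lesssim\sum_{r\ge m}e_r.\tag{9}$$

By (3), the count of agent $j$ at time $T^\tau$ is $\lesssim w_js_j+\sum_{m<j}e_m$. It must reach $w_j$ by time $T$ through its own choices. So, for any $\theta\in[0,1]^n$, the total number $P$ of choices of $i$ satisfies
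$$P\gtrsim\sum_me_m+\sum_j\theta_j\Big(w_j(1-s_j)-\sum_{m<j}e_m\Big)=W-\sum_m\big[\lambda_mW_m+(y_m-1)e_m\big].$$
Here $W_m=\sum_{j\le m}\theta_jw_j$, $W=W_n$, and $y_m=\sum_{j>m}\theta_j\le W-W_m$.

Choose $\theta$ of the form $(1,\dots,1,\vartheta,0,\dots,0)$ so that $W=\min\{2/\tau,\sum_jw_j\}$. We bound the brackets in two groups.

- If $y_m\ge1$, then $\theta_1=\dots=\theta_m=1$. By the first part of (9), the bracket is $\lesssim\lambda_my_mW_m\le\lambda_my_m(W-y_m)$.
- The sequence $(1-y_m)_+$ is nondecreasing. Summation by parts and the second part of (9) give $\sum_m(1-y_m)_+(e_m-\lambda_m)\gtrsim0$. The sum of the brackets with $y_m<1$ is therefore $\lesssim\sum_{m:\,y_m<1}\lambda_m(W-1)$.

Thus, for some $y\in\{1\}\cup\{y_m:y_m\ge1\}$,
$$P\gtrsim W-\tau y(W-y)=\frac{1-(1-\tau y)(1-\tau(W-y))}{\tau}.$$

If $W=2/\tau$, the two factors sum to zero, so $P\gtrsim1/\tau\ge G_n(\tau)$. Otherwise $\theta\equiv1$, $W\ge n$, and $y$ is an integer. The two factors then have positive sum, so their product is at most
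$$(1-\tau y)_+\big(1-\tau(n-y)\big)_+\le\big(1-\tau\lfloor n/2\rfloor\big)_+\big(1-\tau\lceil n/2\rceil\big)_+=1-\tau G_n(\tau).$$
Again $P\gtrsim G_n(\tau)$. Take expectations, sum the regret over $i$, let $\epsilon\to0$, and let $\tau$ decrease to $\min\{1,d\beta\}$. ∎

### B. Upper Bounds

**Proof of Lemma 3.** Take $n\ge36$. Put $\epsilon=\delta/10$ and $r_0=\lceil\epsilon\ell\rceil$. For $r_0\le r\le\ell$, let
$$h_r=\frac{4^r}{\kappa^2\sqrt n},\qquad\sigma_r=\min\{t\ge\sigma:\Theta_t-t\le2h_r\},$$
and let $z_r$ be the point of $2^r\mathbb Z$ nearest to $\Theta_{\sigma_r}$.

Stage $r$ runs from $\sigma_r$ to $\sigma_{r-1}$, for $r=\ell,\dots,r_0+1$. In this stage the controller takes *fast* steps, with $n$ variables, until $\Theta$ first reaches or crosses $z_r$. All other steps are *slow*, with one variable.

*Lengths of the stages.* Consider the first $n4^{\ell+2}$ variables. Except with probability $e^{-c\ell^2}$, every block of $m$ consecutive ones has sum at most $\ell\sqrt m$ in absolute value. On this event $|\Theta_t-\Theta_s|\le\ell^4\sqrt{|t-s|}$ for all $s,t\in[\sigma,\sigma+4^{\ell+2}]$.

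We have $\Theta_\sigma-\sigma>2h_\ell$, and $h_{r_0}$ is exponentially large in $\ell$. It follows that $t_-\le\sigma+8\cdot4^\ell$ and that $\Theta_{\sigma_r}-\sigma_r=(2+o(1))h_r$. Since $2h_{r-1}=h_r/2$, it also follows that
$$h_r\le\sigma_{r-1}-\sigma_r\le2h_r.\tag{10}$$
Similarly, $\sigma_{r_0}\le t_+\le t_-\le\sigma_{r_0}+3h_{r_0}$. Thus the interval $[t_+,t_-+\ell^2]$ lies within distance $5h_{r_0}+2^{r_0}+\ell^2\le4^{r_0}$ of $z_{r_0}$.

*Changes of target.* Let $D_r=(z_{r-1}-z_r)/2^{r-1}\in\mathbb Z$ if (10) holds for $r$, and $D_r=0$ otherwise. Condition on the past at $\sigma_r$, and imagine following the rule of stage $r$ for $2h_r$ steps. For this continuation put
$$B_s=\frac{\Theta_{\sigma_r+s}-z_r}{2^r},\qquad B^*=\max_{h_r\le s\le2h_r}|B_s|.$$
Since $z_r\in2^{r-1}\mathbb Z$, we have $|D_r|\le4B^*$.

The martingale $B$ starts in $[-1/2,1/2]$. Its fast steps have variance $\sqrt n/h_r$, and its slow steps have variance $1/(\sqrt n\,h_r)$. The following estimates hold for large $\ell$, with absolute constants.

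- Doob's inequality gives $\mathbb E(B^*)^2\le C\sqrt n$.
- By Donsker's theorem and the reflection principle, $B$ fails to reach or cross zero within $h_r$ steps with probability at most $n^{-1/4}$.
- If it does not fail, $B^*$ is at most the largest fast step plus the maximal displacement over $2h_r$ slow steps. This bound has mean at most $Cn^{-1/4}$.

Hölder's inequality now gives
$$\mathbb E\big[|D_r|^{1/2}\mid\text{past at }\sigma_r\big]\le Cn^{1/8}n^{-3/16}+Cn^{-1/8}\le Cn^{-1/16}.$$

*The sparse set.* Let $\omega(0)=1$, and let $\omega(D)=\epsilon/D^2$ for $D\ne0$. For $n\ge n_0(\delta)$, the conditional mean of $\omega(D_r)^{-1/4}$ is at most $1+C\epsilon^{-1/4}n^{-1/16}\le e^{\epsilon/8}$. Each $D_r$ is known at time $\sigma_{r-1}$, so Markov's inequality gives
$$\mathbb P\Big(\prod_r\omega(D_r)<e^{-\epsilon\ell}\Big)\le e^{-\epsilon\ell/8}.$$

Since $\sum_D\omega(D)\le e^{4\epsilon}$, at most $e^{5\epsilon\ell}$ integer sequences $(D_r)$ have product at least $e^{-\epsilon\ell}$. Let $\mathcal S_\ell$ consist of the integers within $4^{r_0}$ of $2^\ell\mathbb Z+\sum_rD_r2^{r-1}$ for some such sequence. It has at most $3\cdot4^{r_0}e^{5\epsilon\ell}\le2^{\delta\ell}$ points per period. When (10) holds for all $r$, we have $z_{r_0}=z_\ell+\sum_rD_r2^{r-1}$, and the lemma follows. ∎

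**Proof of Lemma 4(a).** Work on $\mathcal H$ with $t_0$ large, so that $o_j=*$ for all $j$. The right side of (4) then lies between $\mu_*-C\sqrt{\log t/t}$ and $\mu_*$.

Suppose that $j$ has seen every exploration of leader $k$ up to step $t\ge2t_0$. Then $Q_{ijk}^t=Q_{ik}^t$ for $i\ne*$. If $k$ explores at step $t+1$, one of these indices is at least $\mu_*$ by (6), so (4) holds. Tracking follows by induction.

If (4) holds and $k$ does not explore, then
$$|q_{ik}^m(t)-\mu_*|\le C\sqrt{\log t/t}$$
for some $i\ne*$ and $m\le C\log t$. The derivative of $q_{ik}^m$ is at least $c/(t\log t)$. Hence the steps in $(t,2t]$ at which (4) holds are covered by $O(\log t)$ intervals of length $O(\sqrt t\log^{3/2}t)$. Summing over dyadic intervals bounds $L$. Since $\epsilon$ in the definition of $\mathcal H$ is arbitrary, this proves (a). ∎

**Proof of Lemma 4(b).** Work on $\mathcal H$, with $(1-\epsilon)a>1+\epsilon$ and $t_0$ large. Then $o_j=*$ for all $j$. For $t\ge t_0$ and $i\ne*$, we have $c\log t\le N_{i1}(t)\le C\log t$, so $v_i(t)$ is of order $1/(t\log t)$.

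*Step 1: crossings are separated.* Call a pair $(i,m)$ with $i\ne*$ *critical* at $t$ if $c\log t\le m\le C\log t$ and $|q_{i1}^m(t)-\mu_*|\le t^{-2/5}$. By (6), the pair $(i,N_{i1}(t))$ is critical whenever $|g_i(t)|\le t^{1/3}$. By the derivative bound in part (a), a pair that is critical at $t$ is not critical after $t+t^{2/3}$.

Put $U_{im}=\sqrt m\,(\mu_*-\bar Y_{i1}^m)$. If $(i,m)$ is critical at $t$, then $U_{im}=\sqrt{\alpha a\log t}+\tilde O(t^{-2/5})$. So two pairs that are critical at times in $[t,t+t^{3/4}]$ satisfy
$$|U_{im}-U_{i'm'}|\le t^{-1/5}\le(m+m')^{-4}.$$
For distinct pairs, $U_{im}-U_{i'm'}$ is Gaussian with variance at least $1/(m+m')$. Its absolute value is thus at most $(m+m')^{-4}$ with probability at most $(m+m')^{-7/2}$. The sum of these probabilities over $m,m'\ge c\log t_0$ tends to zero. We may therefore assume the following.

(S) For $t\ge t_0$, no two distinct pairs are critical at times in $[t,t+t^{3/4}]$.

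*Step 2: the controller succeeds.* Consider a phase whose initial values satisfy the hypotheses of Lemma 3, and for which $|\widehat X_{*1}^\sigma-\mu_*|\le\sigma^{-2/5}$. The last condition holds on $\mathcal H$. The later rewards of option $*$ recorded by the leader are independent $N(\mu_*,1)$ variables. Center them at $\widehat X_{*1}^\sigma$ and feed them in order to the controller. This defines an ideal run of $4^{\ell+2}$ steps, even if the actual phase ends earlier.

The first $n4^{\ell+2}$ centered variables are within total variation distance $O(\sigma^{1/6-2/5})$ of independent standard Gaussians. So, given the past at $\sigma$, the conclusion of Lemma 3 fails for the ideal run with probability at most $\sigma^{-c\delta}$.

Each pair $(i,m)$ starts at most one phase, and on $\mathcal H$ it does so at a time $\sigma\ge\max\{t_0,e^{m/C}\}$. The sum of the failure probabilities tends to zero as $t_0\to\infty$. We may assume that all these ideal runs succeed.

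*Step 3: induction on time.* Suppose that tracking holds up to step $t$. For $t_0\le s\le t$ and $i\ne*$, each follower $j$ has
$$N_{ij}(s)\ge N_{i1}(s)\ge(1-\epsilon)ac_i\log s.$$
By (3), no follower explores in $(t_0,t+1]$. In particular, the leader sees no exploration of another agent at step $t+1$.

It remains to consider an exploration of the leader at step $t+1>2t_0$. Test (4) holds as in part (a). We must show that $t+1\in\mathcal S_{\ell(t)}\cup\mathcal S_{\ell(t)-1}$.

At a step $s\in(t_0,t]$ at which the leader chooses $*$, each of its indices changes by $\tilde O(1/s)$. Hence
$$g_i(s)=(1+O(1/s))\,g_i(s-1)+\tilde O(1).\tag{11}$$
If a run of consecutive explorations begins with option $i$ at step $s+1$, then $g_i(s-1)\ge0\ge g_i(s)$. By (11), $|g_i(s)|\le s^{1/3}$. Thus every run begins with a critical pair. Every run also has length at most $C\log t$.

Let the run containing step $t+1$ begin at step $x+1$, with the pair $(i,m)$. Let $\sigma\le x$ be the first time from $t_0$ on with $N_{i1}(\sigma)=m$ and $|g_i(\sigma)|\le\sigma^{1/3}$. By Step 1, $x\le\sigma+\sigma^{2/3}$, and hence $\sigma\ge3t_0/2$.

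The leader chooses $*$ at every step in $[\sigma,x]$. Otherwise a run would begin nearby with a different critical pair, contrary to (S). For the same reason, no other phase is running or can start at $\sigma$. So $(i,m)$ starts a phase at $\sigma$.

By minimality of $\sigma$ and the choice of $*$ at step $\sigma$, we have $g_i(\sigma-1)>(\sigma-1)^{1/3}$. Then (11) gives $\sigma^{1/3}/2\le g_i(\sigma)\le\sigma^{1/3}$. Also, $\kappa$ is of order $\log\sigma$. The hypotheses of Lemma 3 therefore hold.

For $\sigma\le s\le\min\{x,\sigma+4^{\ell+2}\}$, all agents choose $*$, so the phase agrees with its ideal run. Here $s-\sigma\le16\sigma^{1/3}$, and
$$Q_{i1}^s-Q_{i1}^\sigma=v_i(\sigma)(s-\sigma)+\tilde O(\sigma^{-4/3}),$$
$$\widehat X_{*1}^s-\widehat X_{*1}^\sigma=v_i(\sigma)(\Theta_s-\Theta_\sigma)+\tilde O(\sigma^{-4/3}).$$
The exploration bonus of option $*$ changes by $\tilde O(\sigma^{-7/6})$. Therefore
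$$\frac{Q_{*1}^s-Q_{i1}^s}{v_i(\sigma)}=\Theta_s-s+o(1).$$
The left side is nonnegative for $s<x$, which forces $x\le t_-$. It is nonpositive at $s=x$, which forces $x\ge t_+$. Hence $t+1\in[t_+,t_-+\ell^2]$, and so $t+1\in\mathcal S_{\ell(\sigma)}$. Since $\ell(\sigma)\in\{\ell(t),\ell(t)-1\}$, the induction is complete.

*Step 4: counting observations.* The leader starts $O(\log t)$ phases up to time $t$, each with $O(t^{1/3})$ observations. A follower observes only within the intervals found in part (a), and only at points of the periodic sets. Each such interval in $(t,2t]$ contains
$$\tilde O\big(\sqrt t\,2^{-(1-\delta)\ell(t)}\big)=\tilde O\big(t^{1/3+\delta/6}\big)$$
of these points. Summation gives the bound on $L$. ∎

**Proof of Theorem 3.** The lower bounds follow from Theorem 2. For the upper bounds, fix $\tau\le1$ and suppose that tracking holds up to $T^\tau$ with probability tending to one.

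Leaders that never observe form a system with $L\equiv0$. For $\rho<1$, the proof of Theorem 1 shows that the number of steps at which two of them explore has finite mean. With a single leader there are no such steps. By (2), there is therefore a constant $t'_\epsilon$ such that, except with probability $2\epsilon+o(1)$, the event $\mathcal H$ holds and every follower has
$$N_{ij}(t)\ge(1-2\epsilon)ac_i\log t\qquad\text{for }i\ne*\text{ and }t'_\epsilon\le t\le T^\tau.$$

Since $a>1$, for small $\epsilon$ condition (3) prevents a follower from exploring in this interval. Afterwards it chooses $i$ at most $\big(1+\epsilon-(1-2\epsilon)a\tau\big)_+c_i\log T+O(1)$ times. The leaders together choose $i$ at most $(1+\epsilon)ac_i\log T+O(1)$ times. Using (5) on the exceptional event, we obtain
$$\limsup_{T\to\infty}\frac{R^s(T)}{R_0(T)}\le a+(n-n_L)(1-a\tau)_+.\tag{12}$$
Taking $n_L=1$ and $a\downarrow1/\tau$ gives $1/\tau$. For $\tau\le1/\lceil n/2\rceil$, taking $n_L=\lfloor n/2\rfloor$ and $a\downarrow n_L$ gives $n-\lfloor n^2/4\rfloor\tau$. Thus the right side of (12) can be made arbitrarily close to $G_n(\tau)$.

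To meet the budget, take $t_0=\lceil\log T\rceil$, stop observing after $T^\tau$, and allow each agent at most $T^\beta/n$ observations. With probability tending to one, this cap is not reached in any of the following cases.

- The followers observe the leaders at every step, and $\tau<\beta$. This policy is oblivious.
- The threshold policy is used, and $\tau<2\beta$.
- The steering policy is used, and $\tau<\beta/(1/3+\delta)$.

The last two cases use Lemma 4. Letting $\tau$ increase to its limit gives the bounds $G_n(\beta)$, $G_n(2\beta)$ and $\max\{1,(1/3+\delta)/\beta\}$, respectively. The last bound holds for all $n\ge n_0(\delta)$, and $G_n(3\beta)=\max\{1,1/(3\beta)\}$ for large $n$. This proves the theorem.

For Remark 2, use one leader, keep $t_0$ fixed, and cap each agent's observations at every time by the bound in Lemma 4. The same argument bounds the limiting regret ratio by $a+Cp$, where $p$ is the failure probability in that lemma. For a given instance, this tends to one as $t_0\to\infty$ and then $a\downarrow1$. ∎

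**Proof of Theorem 4.** Use one leader of weight $1+\epsilon$ that never observes. Each follower computes the leader's next choice and observes it exactly when that choice differs from its own. Equal choices give equal rewards, so by induction the follower knows the leader's entire history.

Tracking therefore always holds, and (12) with $\tau=1$ bounds the regret. Its proof also shows that each follower explores $o(\log T)$ times in expectation. A follower observes only when it or the leader explores, which gives the bound on $\mathbb EL(T)$.

Conversely, (2) gives, for every $i\ne*$,
$$\sum_j\mathbb EN_{ij}(T)\ge(n-o(1))c_i\log T,\qquad\sum_j\mathbb EM_{ij}(T)\ge(1-o(1))c_i\log T.$$
The second inequality and the assumed regret bound imply $\sum_j\mathbb EM_{ij}(T)\le(1+C\epsilon+o(1))c_i\log T$ for each $i\ne*$. Every reward recorded from another agent requires an observation, so
$$L(T)\ge\sum_{i\ne*}\sum_j\big(N_{ij}(T)-M_{ij}(T)\big).$$
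Taking expectations completes the proof. ∎
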